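\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diver}{div}

\title{Compressive collocation and physics-informed learning for high-dimensional fully nonlinear elliptic equations:\\ sharp sample complexity beyond the Cordes condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive collocation and the practical existence theory of Physics-Informed Neural Networks (PINNs) guarantee that a nearly sparse solution of a high-dimensional Partial Differential Equation (PDE) can be recovered from few random collocation points. These guarantees rest on an $H^2$ estimate for the PDE operator, which can fail outside the narrow Cordes class. We determine the sample complexity without this estimate, for uniformly elliptic equations on the $d$-dimensional torus, including Hamilton--Jacobi--Bellman and Isaacs equations with measurable coefficients. It is governed by an integer $k\le d$, defined by requiring the rescaled diffusion matrices to lie within Frobenius distance $\sqrt{k-1}$ of the identity. The Cordes condition is the case $k=2$, and $k=d$ is no restriction. For every $p>k$ with $p\geq 2$, we prove that $s^{p/2}$ random points, up to logarithmic factors, give the accuracy of the best weighted $s$-term Fourier approximation, with constants independent of $d$. We also prove that no method can lower the exponent $k/2$, even if it chooses its points adaptively. In terms of the Barron norm, the optimal rate from $m$ points is $m^{-1/k+o(1)}$, so $k$ takes the place of the dimension. The main tool is a new dimension-free $L^p$ estimate of Aleksandrov--Bakelman--Pucci type.
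\end{abstract}

\section{Introduction}

High-dimensional PDEs arise in stochastic control, finance and statistical physics. A grid for such an equation has a number of nodes exponential in the dimension $d$. \emph{Physics-Informed Neural Networks (PINNs)} \cite{RPK} and \emph{Compressive Fourier Collocation (CFC)} \cite{WB} replace the grid with $m$ random points and minimize the residual there. The basic question about these methods is for which equations a small $m$ is enough.

Brugiapaglia, Dexter, Karam and Wang \cite{BDKW} answered it for the equation $-\nabla\cdot(a\nabla u)+\rho u=f$ on the torus, when $a$ is a small and sparse perturbation of a constant. Their \emph{practical existence theorem} shows that a trained periodic PINN matches the best $s$-term approximation from $N$ Fourier modes once $m\gtrsim s\log^2(s)\log(N)$. The proof shows that the operator maps a rescaled Fourier basis to a Riesz system, which amounts to an $H^2$ estimate. They list the Hamilton--Jacobi--Bellman (HJB) equation among their motivating examples and leave more general operators open.

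For an HJB equation with controlled diffusion, the difference of two candidate solutions satisfies a linear equation with a discontinuous diffusion matrix $A(x)$. The standard hypothesis for an $H^2$ estimate is then the \emph{Cordes condition}: a multiple of $A(x)$ must lie within Frobenius distance $1$ of the identity. This is a severe restriction. For $d\ge4$ it already excludes $A=I+2e\otimes e$, where $e$ is a unit vector chosen by the controller. Without it, the classical substitute is the Aleksandrov--Bakelman--Pucci (ABP) estimate, which needs the residual in $L^d$ and so brings back the curse of dimensionality.

In this paper we describe the whole range between these two estimates. We find that sparsity of the solution does not by itself determine the number of collocation points. That number is a power of the sparsity, and the exponent is set by the anisotropy of the diffusion.

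\subsection{Main contributions}

Roughly speaking, an equation has \emph{index} $k$ if its diffusion matrices, after scalar rescaling, lie within Frobenius distance $\sqrt{k-1}$ of the identity (Definition~\ref{def:class}).

\paragraph{i) A practical existence theorem for every index.} Up to logarithmic factors, $s^{p/2}$ uniform random points give weighted $s$-term accuracy, for any $p>k$ with $p\ge2$ (Theorem~\ref{thm:PET}). Without drift, $p=k$ is allowed. The constants do not depend on $d$, and one draw of the points works for all equations in the class. The equation may be fully nonlinear and merely measurable in $x$, and the drift need not be small. For HJB equations we also give a convex training program.

\paragraph{ii) Optimality of the exponent.} For each $k\ge2$, no method attains this accuracy with $s^{q/2}$ points if $q<k$ (Theorem~\ref{thm:lower}). This includes all adaptive sampling strategies. Thus uniform random collocation has the optimal exponent, and the near-linear sample complexity of compressive sensing is lost from index $3$ onwards.

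\paragraph{iii) A threshold for the curse of dimensionality.} Suppose that the diffusion matrices have eigenvalues in $[1-\theta,1+\theta]$ and that the solution is a sum of $d$ cosines. If $\theta=O(d^{-1/2})$, polynomially many points recover it exactly. In general, $c\,\theta^2\exp(c\,\theta^2d)$ points are necessary (Theorem~\ref{thm:curse}).

\paragraph{iv) A dimension-free stability estimate.} For equations of index $k$, the $L^p$ norm of the error is bounded by that of the residual, with a constant independent of $d$ (Theorem~\ref{thm:stab}). This applies to any $C^2$ approximation, whatever its architecture or training.

\subsection{Contextualization of our contributions}

Practical existence theorems originate in \cite{AD}. The results of \cite{WB,BDKW} use the theory of bounded Riesz systems \cite{BDJR} and concern linear equations of index $1$. We use weighted sparsity in the sense of \cite{RW}; see also \cite{ABW}. Our sampling argument combines Maurey's empirical method (see \cite{Barron}) with the margin argument of \cite{SFBL}, applied at every dyadic level in the spirit of \cite{HR,BDJR}. The convex program is a penalized, continuous-time form of approximate linear programming with sampled constraints \cite{dFVR}.

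The Cordes condition \cite{Cordes} underlies the $H^2$ finite element theory of HJB equations \cite{SS}. It remains the standing assumption in recent work on PINNs \cite{HJL} and on periodic Isaacs equations \cite{ST}. It was shown in \cite{WLHW} that, for certain HJB equations with superlinear gradient terms, stability of the $L^p$ loss requires $p$ to grow linearly with $d$. A curse of dimensionality for one particular HJB solver is proved in \cite{HN}. Our lower bounds apply to all methods based on point values.

The closest analytical work is by Kuo and Trudinger \cite{KT}. They extended the ABP estimate to coefficients in the dual of a G{\aa}rding cone by using solutions of $k$-Hessian equations as barriers, and we take this idea from them. Related integral estimates for such cones appear in \cite{GRS}. These works concern a fixed dimension. We add three things: a proof that the dual cone contains the nonnegative part of a Frobenius ball of radius $\sqrt{k-1}$, a periodic barrier with a dimension-free energy inequality, and a treatment of arbitrary bounded drifts.

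Our lower bounds use the classical hidden-bump argument \cite{Novak}, the radial solutions of \cite{GS}, and the device of building an elliptic equation around a prescribed function \cite{NV}. The nearly orthogonal controls in Theorem~\ref{thm:curse} are inspired by lower bounds in reinforcement learning \cite{WAS}.

\subsection{Outline of the paper}

The setting and the practical existence theorem are in \S\ref{sec:setting}, and the lower bounds are stated in \S\ref{sec:lower}. They are proved in \S\ref{sec:proof} and \S\ref{sec:prooflower}, respectively. Limitations and open problems are discussed in \S\ref{sec:concl}.

\section{Problem setting}\label{sec:setting}

\paragraph{Notation.} We equip $\T^d=\R^d/\Z^d$ with the Lebesgue probability measure. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the cardinality of a finite set, or the measure of a subset of $\T^d$. We write $t_+=\max\{t,0\}$, $\one=(1,\dots,1)$, and $A:X=\tr(AX)$ for symmetric matrices. The Frobenius norm is $\|\cdot\|_F$. A \emph{jet} is a triple $\xi=(\xi_0,\xi_1,\xi_2)\in\R\times\R^d\times\R^{d\times d}_{\rm sym}$, and $Jv=(v,\nabla v,\nabla^2v)$.

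Let $c_\nu(v)=\int v(x)e^{-2\pi\mathrm{i}\nu\cdot x}\,dx$, and let $v_\Theta$ be the part of the Fourier series of $v$ indexed by $\Theta\subseteq\Z^d$. The \emph{Barron space} $\B\subset C^2(\T^d)$ consists of the real functions with
\[
\|v\|_\B=\sum_{\nu\in\Z^d}\omega_\nu|c_\nu(v)|<\infty,\qquad \omega_\nu=1+4\pi^2|\nu|^2 .
\]

\paragraph{Model problem.} We consider the equation
\begin{equation}\label{eq:pde}
\F[u](x):=\F(x,Ju(x))=f(x),\qquad x\in\T^d,
\end{equation}
with $\F$ in the following class.

\begin{definition}[Ellipticity of index $k$]\label{def:class}
Let $k\in\{1,\dots,d\}$ and $\delta\in(0,1/2]$. Define the extremal operator
\[
\M(\xi)=\min\ \gamma\,(-A:\xi_2+b\cdot\xi_1+c\,\xi_0),
\]
where the minimum is over all $\gamma,c\in[\delta,1/\delta]$, all $|b|\le1/\delta$, and all symmetric $A$ with
\begin{equation}\label{eq:A}
A\succeq\delta I,\qquad \|A-I\|_F\le(1-\delta)\sqrt{k-1}.
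\end{equation}
A Borel function $\F$ is \emph{$(k,\delta)$-elliptic} if
\begin{equation}\label{eq:ell}
\F(x,\xi)-\F(x,\xi')\ge\M(\xi-\xi')\qquad\text{for all }x,\xi,\xi'.
\end{equation}
In the \emph{drift-free case}, the minimum is restricted to $b=0$. An exponent $p\in[2,\infty)$ is \emph{admissible} if $p>k$, or if $p=k$ in the drift-free case.
\end{definition}

We write $\M[v]=\M(Jv)$. Condition \eqref{eq:ell} is preserved by suprema and infima. It therefore holds for the Isaacs operators
\[
\F[u]=\inf_\alpha\sup_\beta\big\{\gamma^{\alpha\beta}\big(-A^{\alpha\beta}:\nabla^2u+b^{\alpha\beta}\cdot\nabla u+c^{\alpha\beta}u\big)-f^{\alpha\beta}\big\}
\]
whose coefficients obey the above bounds at every point, and in particular for such HJB and linear operators. The following examples show the range of the index.
\begin{enumerate}[(a)]
\item The operator $-\nabla\cdot(a\nabla u)+\rho u$ has index $1$ for every positive $a\in C^1(\T^d)$ and every $\rho>0$.
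\item Index $2$ is the Cordes condition on the principal part.
\item If $\delta I\preceq A\preceq(2-\delta)I$ and $A-I$ has rank at most $r<d$, then \eqref{eq:A} holds with $k=r+1$. This describes a controller who changes the volatility in $r$ directions, which may depend on the state and the control.
\item Every uniformly elliptic principal part has index at most $d$. Indeed, if $A'$ is a $k\times k$ matrix with $\kappa I\preceq A'\preceq I$, then $\gamma=\|A'\|_F^2/\tr A'$ lies in $[\kappa,1]$, and
\begin{equation}\label{eq:rescale}
\|A'/\gamma-I\|_F^2=k-\frac{(\tr A')^2}{\|A'\|_F^2}\le(1-\kappa^2)(k-1),
\end{equation}
because $(\tr A')^2-\|A'\|_F^2\ge k(k-1)\kappa^2$ and $\|A'\|_F^2\le k$.
\end{enumerate}

\subsection{Periodic PINNs and their training}

Let $\Lambda=-\Lambda\subset\Z^d$ have $N$ elements, and let $\N$ be the space of real trigonometric polynomials with spectrum in $\Lambda$. The standard choice is the hyperbolic cross $\Lambda=\{\nu:\prod_j(1+|\nu_j|)\le n\}$, for which
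\[
\log N\lesssim\min\{\log n+d,\ \log(2n)\log(2d)\}.
\]
For this choice, the elements of $\N$ are represented exactly by the periodic PINNs of \cite[Theorem~1 and \S5.2]{BDKW}. These networks have depth $O(\log(2nd))$ and, for fixed $n$, width polynomial in $d$. Their trainable last layer holds the Fourier coefficients, so $\|\psi\|_\B$ is a weighted $\ell^1$ norm of that layer. Our results are therefore statements about both these PINNs and CFC.

Draw $x_1,\dots,x_m$ independently and uniformly from $\T^d$, and put $\|g\|_{p,m}=(\frac1m\sum_i|g(x_i)|^p)^{1/p}$. We study two training programs:
\begin{align}
&\min_{\psi\in\N}\ \|\F[\psi]-f\|_{p,m}+\lambda\|\psi\|_\B,\label{eq:train}\\
&\min_{\psi\in\N}\ \|(\F[\psi]-f)_+\|_{p,m}-\mu\int_{\T^d}\psi+\lambda\|\psi\|_\B.\label{eq:convex}
\end{align}
The first is convex for linear equations. The second is convex whenever $\F(x,\cdot)$ is convex, and hence for HJB operators written as a supremum. The integral in it is simply the coefficient $c_0(\psi)$.

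\subsection{A practical existence theorem for every index}

\paragraph{Target accuracy.} As in \cite{RW}, the best weighted $s$-term approximation error is
\[
\sigma_s(u)=\min\Big\{\|u-u_\Theta\|_\B:\ \Theta\subset\Z^d,\ \sum_{\nu\in\Theta}\omega_\nu^2\le s\Big\}.
\]
A \emph{$\zeta$-minimizer} of a program is a point whose objective value is within $\zeta\ge0$ of the minimum.

\begin{theorem}[Practical existence theorem for equations of index $k$]\label{thm:PET}
Let $k\le d$, $\delta\in(0,1/2]$, and let $p$ be admissible. There are $c,C,\mu>0$, depending only on $k,\delta,p$, such that the following holds for all $s\ge1$, $\varepsilon\in(0,1)$ and $\Lambda$ as above. Each assertion holds with probability at least $1-\varepsilon$, simultaneously for all $(k,\delta)$-elliptic $\F$, all $u\in\B$ with $f=\F[u]$, and all $\zeta\geq0$.
\begin{enumerate}[(a)]
\item If $\lambda=c/\sqrt s$ and
\begin{equation}\label{eq:m}
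m\ge C\,s^{p/2}\big(\log^2(2s)\log(2N)+\log(1/\varepsilon)\big),
\end{equation}
then every $\zeta$-minimizer $\hat\psi$ of \eqref{eq:train} satisfies
\begin{equation}\label{eq:err}
\|u-\hat\psi\|_{L^p}+\frac{\|u-\hat\psi\|_\B}{\sqrt s}\le C\Big(\frac{\sigma_s(u)}{\sqrt s}+\|u-u_\Lambda\|_\B+\zeta\Big).
\end{equation}
\item If $\lambda=c/s$ and \eqref{eq:m} holds with $s^p$ in place of $s^{p/2}$, then every $\zeta$-minimizer $\hat\psi$ of \eqref{eq:convex} satisfies
\[
\|u-\hat\psi\|_{L^1}+\frac{\|u-\hat\psi\|_\B}{s}\le C\Big(\frac{\sigma_s(u)}{s}+\|u-u_\Lambda\|_\B+\zeta\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in \S\ref{sec:proof}. We show that one solution of a $k$-Hessian equation is a barrier for all matrices satisfying \eqref{eq:A}. The divergence structure of that equation gives the dimension-free estimate $\|v_+\|_{L^p}\lesssim\|\M[v]_+\|_{L^p}$. We then replace the right-hand side by its empirical version, at the cost of an error $\eta\|v\|_\B$ when $m\gtrsim\eta^{-p}$ up to logarithms. With $\eta\asymp s^{-1/2}$, this is a nonlinear robust null space property.
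\end{proof}

We point out some features of the theorem.
\begin{enumerate}[(i)]
\item The dimension enters only through $\log N$. The Barron norm dominates the $W^{2,\infty}$ norm, so \eqref{eq:err} also controls the gradient and Hessian uniformly. If $u\in\N$ and $\sigma_s(u)=0$, exact minimizers equal $u$.
\item Since $\sigma_s(u)\le\|u\|_\B$, both programs have error $O(m^{-1/p}\|u\|_\B)$, up to logarithms and truncation. Compressible solutions converge faster. If $\sum_\nu\omega_\nu^{2-r}|c_\nu(u)|^r<\infty$ with $0<r<1$, the weighted Stechkin inequality \cite[Ch.~3]{ABW} gives $\sigma_s(u)=O(s^{1-1/r})$, and the rate in (a) becomes $m^{-(2/r-1)/p}$.
\item The usual root mean squared loss may be used with the same number of points (Remark~\ref{rem:rmse}). For the equation of \cite{BDKW}, the proof also removes the sparsity and smallness assumptions on $a$ (Remark~\ref{rem:k1}).
\end{enumerate}

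\section{Lower bounds for arbitrary collocation methods}\label{sec:lower}

An \emph{$m$-point method} knows the operator $\F$ completely. It evaluates $f$ at $m\geq1$ points and returns a function $\hat\psi$. Each point may depend on the earlier values and on internal randomness. We place no restriction on the cost of the computation or the form of $\hat\psi$.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $k\ge2$ and $0<q<k$. There are $\delta,C>0$, depending only on $k$ and $q$, and for every $d\ge k$ a $(k,\delta)$-elliptic operator $\F$ on $\T^d$, with the following property. For every $m$ and every $m$-point method, there is $u\in C^\infty(\T^d)$ with
\[
\|u\|_\B\le Cm^{1/q},\qquad\|u-u_\Lambda\|_\B\le C/m,\qquad\Lambda=\{-m^3,\dots,m^3\}^k\times\{0\}^{d-k},
\]
such that the output for $f=\F[u]$ satisfies $\|u-\hat\psi\|_{L^1}\ge1/C$ with probability at least $3/8$. For methods that use independent uniform points, $\F$ can be taken linear.
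\end{theorem}

Thus the error relative to $\|u\|_\B$ cannot decay faster than $m^{-1/q}$. Suppose that some method achieved \eqref{eq:err} for all $\delta$, with $p/2$ in \eqref{eq:m} replaced by $q'/2$ for some $0<q'<k$. Take $q\in(q',k)$. On the instances above, its error would be $O(m^{1/q-1/q'}+1/m)$ up to logarithms, a contradiction. Hence, \emph{for $k\ge2$, the infimum of the exponents of $s$ that are sufficient for all equations of index $k$ is exactly $k/2$.}

The next result shows what happens when the index grows with $d$. It holds for smooth coefficients and for solutions with only $2d$ Fourier modes, whose frequencies are known in advance.

\begin{theorem}[Curse of dimensionality for nearly isotropic HJB equations]\label{thm:curse}
There are universal constants $c,C>0$ such that, for all $d$ and $\theta\in(0,1/2]$, there is an operator
\[
\F[\psi]=\max_{z\in Z}\{\psi-A_z:\nabla^2\psi-g_z\},\qquad(1-\theta)I\preceq A_z\preceq(1+\theta)I,
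\]
with $Z\subset\T^d$ finite and $A_z,g_z$ smooth, having the following property. For every $m$-point method there is $z\in Z$ such that, for $u(x)=\sum_{j=1}^d\cos(2\pi(x_j-z_j))$ and $f=\F[u]$,
\[
\mathbb{P}\big(\|u-\hat\psi\|_{L^2}\le\tfrac12\|u\|_{L^2}\big)\le C\theta^{-2}m\exp(-c\,\theta^2d).
\]
\end{theorem}

Every operator of this form is $(k,1/2)$-elliptic with $k=\lceil4\theta^2d\rceil+1$, provided $k\le d$. Moreover, $\sigma_s(u)=0$ for some $s=O(d)$. So Theorem~\ref{thm:PET} gives exact recovery from polynomially many points when $\theta^2d$ is bounded, whereas no method succeeds with polynomially many points when $\theta^2d/\log d\to\infty$.

\section{Proof of the practical existence theorem}\label{sec:proof}

We first prove the stability estimate, then discretize it, and finally analyze the training programs.

\subsection{A dimension-free stability estimate}

\begin{theorem}[Dimension-free stability]\label{thm:stab}
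For every admissible $p$ there is $C_0=C_0(k,\delta,p)$ such that
\[
\|v_+\|_{L^p}\le C_0\|\M[v]_+\|_{L^p}\qquad\text{for all }d\geq k\text{ and }v\in C^2(\T^d).
\]
In particular, $\|\psi-u\|_{L^p}\le2C_0\|\F[\psi]-\F[u]\|_{L^p}$ for every $(k,\delta)$-elliptic $\F$ and all $\psi,u\in C^2(\T^d)$.
\end{theorem}

\subsubsection{Some preliminary facts}

Let $S_j(y)$ be the $j$th elementary symmetric polynomial of $y\in\R^d$, with $S_0=1$, and let $\Gamma_k=\{S_1>0,\dots,S_k>0\}$ be the G{\aa}rding cone. We apply both to symmetric matrices through their eigenvalues. Put
\[
E_j=d^j\binom dj^{-1}S_j,\qquad T_{j-1}(Y)=\frac{\partial S_j}{\partial Y}(Y),\qquad T_{-1}=0 .
\]
Thus $E_1(Y)=\tr Y$ and $E_j(tI/d)=t^j$. We use the following standard facts; see \cite{CNS,Reilly,XJW}.
\begin{enumerate}[(F1)]
\item $\Gamma_k$ is an open convex cone containing the positive definite matrices. The function $E_k^{1/k}$ is concave on $\Gamma_k$ and vanishes on its boundary. Moreover, $E_k^{1/k}\le E_1$ on $\Gamma_k$.
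\item If $y\in\Gamma_k$, then the vector $y|i$ obtained by deleting $y_i$ lies in $\Gamma_{k-1}$. In particular, $T_0,\dots,T_{k-1}$ are positive definite on $\Gamma_k$.
\item We have $T_{j-1}(Y):Y=jS_j(Y)$ and $\tr T_{j-1}=(d-j+1)S_{j-1}$. For smooth $w$, $\diver T_j(\nabla^2w)=0$.
\end{enumerate}

The first lemma connects the index with the G{\aa}rding cone.

\begin{lemma}[Frobenius balls and G{\aa}rding cones]\label{lem:cone}
If $A$ satisfies \eqref{eq:A} and $Y\in\Gamma_k$, then $A:Y\ge\delta E_k(Y)^{1/k}$.
\end{lemma}

\begin{proof}
Write $A=\delta I+(1-\delta)B$, so that $B\succeq0$ and $\|B-I\|_F^2\le k-1$. By (F1) it suffices to show $B:Y\ge0$. Let $a$ be the diagonal of $B$ in an orthonormal eigenbasis of $Y$. Then $a_i\ge0$ and $|a-\one|^2\le k-1<d$, so $a\cdot\one>0$. We claim that $a\cdot y\ge0$ for all $y\in\Gamma_k$. This is clear for $k=1$, so let $k\ge2$ and suppose it fails.

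Since $\Gamma_k$ is a convex cone containing $\one$, the set $\{y\in\Gamma_k:a\cdot y=0,\ \one\cdot y=1\}$ is nonempty. It is bounded, since $|y|^2=S_1^2-2S_2<1$ on it. As $S_k$ vanishes on $\partial\Gamma_k$, it attains its maximum over this set at some point $y\in\Gamma_k$. Put
\[
\tau_i=\frac{S_{k-2}(y|i)}{S_{k-1}(y)}>0,\qquad h_i=y_i\tau_i .
\]
Then $\nabla S_k(y)=S_{k-1}(y)(\one-h)$, and Euler's identity gives $\one\cdot h=k-1$. By the Lagrange condition,
\begin{equation}\label{eq:lagr}
h=\beta\one-\alpha a\qquad\text{for some }\alpha,\beta\in\R.
\end{equation}
Pairing with $y$ gives $\beta=\sum_iy_i^2\tau_i>0$ and $1-\beta=(\one-h)\cdot y=kS_k(y)/S_{k-1}(y)>0$.

For $k=2$ all $\tau_i$ are equal. For $k\ge3$ we have $S_{k-2}(y|i)-S_{k-2}(y|j)=(y_j-y_i)S_{k-3}(y|ij)$, and the last factor is positive by (F2). In either case there is a number $\tau$ such that $\tau_i\le\tau$ when $y_i>0$ and $\tau_i\ge\tau$ when $y_i<0$. As $a_i\geq0$, this yields $a\cdot h\le\tau\,a\cdot y=0$.

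Pairing \eqref{eq:lagr} with $a$ and with $\one$ now gives
\[
\beta\,a\cdot\one\le\alpha|a|^2,\qquad\alpha\,a\cdot\one=\beta d-(k-1).
\]
Therefore
\[
|a-\one|^2\ge\operatorname{dist}(\one,\R a)^2=d-\frac{(a\cdot\one)^2}{|a|^2}\ge\frac{k-1}{\beta}>k-1,
\]
which is a contradiction.
\end{proof}

Next we construct the barrier. For $w\in C^2$, set
\[
Y[w]=\frac wd\,I-\nabla^2w .
\]

\begin{lemma}[A periodic barrier]\label{lem:barrier}
For every positive $G\in C^\infty(\T^d)$ there is a positive $w\in C^\infty(\T^d)$ with $Y[w]\in\Gamma_k$ and $E_k(Y[w])=G^k$. If $q\ge k$ and $q>1$, then $\|w\|_{L^q}\le\|G\|_{L^q}$ and
\begin{equation}\label{eq:ui}
\int_Dw^q\le\frac{q^2}{4(q-1)\log(1/\eta)}\,\|G\|_{L^q}^q\qquad\text{whenever }\eta\in(0,1)\text{ and }|D|\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Existence.} Constants in this step may depend on $d$. Let $\Phi=E_k^{1/k}$. We apply the continuity method to $\Phi(Y[w])=G_t:=1-t+tG$ with $Y[w]\in\Gamma_k$, starting from $w=1$ at $t=0$. The linearized operator is
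\[
\phi\mapsto d^{-1}(\tr\Phi')\,\phi-\Phi':\nabla^2\phi,\qquad\Phi'=\Phi'(Y[w])\succ0.
\]
It is invertible from $C^{2,\alpha}$ to $C^{\alpha}$, which gives openness.

At a minimum of $w$, we have $w\ge\tr Y[w]\ge G_t$. At a maximum, $Y[w]\succeq wI/d$, so $w\le G_t$. Hence $\min G_t\le w\le\max G_t$. Differentiating the equation twice in a unit direction $e$ and using concavity gives $\Phi':Y[\partial_e^2w]\ge\partial_e^2G_t$. At a minimum of $\partial_e^2w$, this implies
\[
d^{-1}(\tr\Phi')\,\partial_e^2w\ge-\|\partial_e^2G_t\|_{L^\infty}.
\]
Concavity and homogeneity give $d^{-1}\tr\Phi'\ge\Phi(I/d)=1$, so $\partial_e^2w\ge-\|\partial_e^2G_t\|_{L^\infty}$ everywhere. Thus $Y[w]$ is bounded above. Its trace is positive, so it is bounded, and since $\Phi(Y[w])\ge\min G_t$ it stays in a compact subset of $\Gamma_k$ independent of $t$. The equation is therefore uniformly elliptic. The Evans--Krylov and Schauder estimates \cite[Chs.~6 and 17]{GT} give closedness and smoothness.

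\emph{Step 2: Energy inequality.} Write $Y=Y[w]$. For a symmetric matrix $H$, $T_{j-1}(H+tI)$ is a polynomial in $t$ whose coefficients are constant multiples of the $T_i(H)$. Its derivative in $t$ is $(d-j+1)T_{j-2}(H+tI)$. Taking $H=-\nabla^2w$ and $t=w/d$, we obtain from (F3)
\[
\diver T_{j-1}(Y)=\frac{d-j+1}{d}\,T_{j-2}(Y)\nabla w,
\qquad
jS_j(Y)-\frac{d-j+1}{d}\,wS_{j-1}(Y)=-T_{j-1}(Y):\nabla^2w .
\]
The left-hand side of the second identity is a positive multiple of $E_j(Y)-wE_{j-1}(Y)$. For $1\le j\le k$, integration by parts gives
\[
-\int w^{q-j}\,T_{j-1}:\nabla^2w=(q-j)\int w^{q-j-1}\,T_{j-1}\nabla w\cdot\nabla w+\frac{d-j+1}{d}\int w^{q-j}\,T_{j-2}\nabla w\cdot\nabla w,
\]
and this is nonnegative by (F2). Hence $\int w^{q-j}E_j(Y)$ is nondecreasing in $j\le k$. Comparing $j=1$ with $j=k$,
\begin{equation}\label{eq:energy}
\int w^q+(q-1)\int w^{q-2}|\nabla w|^2\le\int w^{q-k}G^k\le\|w\|_{L^q}^{q-k}\|G\|_{L^q}^k .
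\end{equation}
It follows that $\|w\|_{L^q}\le\|G\|_{L^q}$, and then that the left-hand side of \eqref{eq:energy} is at most $\|G\|_{L^q}^q$.

\emph{Step 3: Small sets.} The logarithmic Sobolev inequality on the circle tensorizes \cite[Ch.~5]{BGL}. In every dimension,
\[
\operatorname{Ent}(\varphi^2):=\int\varphi^2\log\frac{\varphi^2}{\int\varphi^2}\le\frac1{2\pi^2}\int|\nabla\varphi|^2 .
\]
Apply the entropy inequality $\int\varphi^2h\le\operatorname{Ent}(\varphi^2)+\int\varphi^2\cdot\log\int e^h$ with $h=\log(1/\eta)1_D$. Since $\int e^h\le2$, we get $\log(1/\eta)\int_D\varphi^2\le\int(\varphi^2+|\nabla\varphi|^2)$. Take $\varphi=w^{q/2}$ and use \eqref{eq:energy} together with $q^2\ge4(q-1)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stab}}

Let $g=\M[v]_+$, which is continuous. Put $q=(k+p)/2$ and $\beta=p/q$, so that $q\ge k$, $q>1$ and $\beta\ge1$. If $\beta>1$, let $K=2+1/(4\delta^3(\beta-1))$. If $\beta=1$, we are in the drift-free case, and we let $K=2$. Define $\eta\in(0,1)$ by
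\begin{equation}\label{eq:eta}
\frac{\beta K}{\delta}\Big(\frac{q^2}{4(q-1)\log(1/\eta)}\Big)^{1/q}=\frac12 .
\end{equation}
None of these numbers depends on $d$.

\paragraph{Step 1: Truncation just below a high quantile.} Let $t=\inf\{t'\ge0:|\{v>t'\}|\le\eta\}$. Then $|\{v>t\}|\le\eta$, and $|\{v\ge t\}|\ge\eta$ if $t>0$. Define $\tau\in[0,t]$ by $K(t-\tau)=\delta\tau$, and put
\[
z=(v-\tau)_+,\qquad V=z^\beta .
\]
Fix a point where $z>0$, and let $(\gamma,A,b,c)$ attain the minimum in $\M[v]$ there. Since $cv\ge\delta\tau$,
\[
-A:\nabla^2z\le g/\delta+|b||\nabla z|-\delta\tau .
\]
The chain rule, the bound $A\succeq\delta I$ and Young's inequality give
\begin{align*}
-A:\nabla^2V&\le\beta z^{\beta-1}\Big(\frac g\delta-\delta\tau+|b||\nabla z|-(\beta-1)\delta\frac{|\nabla z|^2}{z}\Big)\\
&\le\beta z^{\beta-1}\Big(\frac g\delta-\delta\tau+(K-2)z\Big).
\end{align*}
Moreover, $\tr A/d\le1+\|A-I\|_F/\sqrt d\le2$ and $Kz-\delta\tau=K(v-t)$. Hence
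\begin{equation}\label{eq:sub}
A:Y[V]\le\delta G,\qquad\text{where }G=\frac\beta\delta\,z^{\beta-1}\Big(\frac g\delta+K(v-t)_+\Big).
\end{equation}
With the convention $z^0=1$, the function $G$ is continuous and nonnegative on $\T^d$.

\paragraph{Step 2: Comparison.} Let $\tilde G>G$ be smooth, and let $w$ be its barrier from Lemma~\ref{lem:barrier}. We claim that $V\le w$. Otherwise $V-w$ has a positive maximum at some point. There $z>0$, $V$ is twice differentiable, and $Y[V]\succeq Y[w]$. By \eqref{eq:sub} and Lemma~\ref{lem:cone},
\[
\delta G\ge A:Y[V]\ge A:Y[w]\ge\delta\tilde G
\]
at that point, a contradiction. Now let $\tilde G\to G$ uniformly. Lemma~\ref{lem:barrier} and \eqref{eq:eta} give
\begin{equation}\label{eq:V}
\|V\|_{L^q}\le\|G\|_{L^q},\qquad\frac{\beta K}{\delta}\|V1_{\{v>t\}}\|_{L^q}\le\frac12\|G\|_{L^q}.
\end{equation}

\paragraph{Step 3: Absorption.} We have $(v-t)_+\le z1_{\{v>t\}}$ and $1/q=(\beta-1)/p+1/p$. By H\"older's inequality and \eqref{eq:V},
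\[
\|G\|_{L^q}\le\frac{\beta}{\delta^2}\|z\|_{L^p}^{\beta-1}\|g\|_{L^p}+\frac12\|G\|_{L^q}.
\]
Since $\|z\|_{L^p}^\beta=\|V\|_{L^q}\le\|G\|_{L^q}$, we conclude that $\|z\|_{L^p}\le2\beta\delta^{-2}\|g\|_{L^p}$.

If $t=0$, then $\tau=0$. If $t>0$, then $z\ge t-\tau=\delta\tau/K$ on a set of measure at least $\eta$. In both cases $\tau\le K\delta^{-1}\eta^{-1/p}\|z\|_{L^p}$. Therefore
\[
\|v_+\|_{L^p}\le\tau+\|z\|_{L^p}\le\frac{2\beta}{\delta^2}\Big(1+\frac{K}{\delta\eta^{1/p}}\Big)\|g\|_{L^p}.
\]
The last assertion of the theorem follows from \eqref{eq:ell} with $v=\pm(\psi-u)$. \qed

\subsection{Sampling the extremal operator}

We give jets the Hilbert norm $|\xi|^2=\xi_0^2+|\xi_1|^2+\|\xi_2\|_F^2+(\tr\xi_2)^2$. Since $A:\xi_2=\tr\xi_2+(A-I):\xi_2$, the operator $\M$ is Lipschitz with the dimension-free constant
\[
L=\delta^{-1}(k+2\delta^{-2})^{1/2}.
\]
By \eqref{eq:ell}, so is $\F(x,\cdot)$. Let $\mathcal D$ consist of the at most $4N$ functions
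\[
\pm\sqrt2\,\omega_\nu^{-1}\cos(2\pi\nu\cdot x),\qquad\pm\sqrt2\,\omega_\nu^{-1}\sin(2\pi\nu\cdot x),\qquad\nu\in\Lambda .
\]
Their jets have norm at most $2$ everywhere, and every $v\in\N$ with $\|v\|_\B\le1$ lies in their convex hull. Exhausting $\Z^d$ by such sets $\Lambda$ shows that $|Jv(x)|\le2\|v\|_\B$ for all $v\in\B$.

\begin{lemma}[One-sided discretization]\label{lem:sample}
Let $p\ge2$ and $\eta\in(0,1/2]$. There is $C_p$, depending only on $p$, such that if
\[
m\ge C_p\,\eta^{-p}\big(\log^2(1/\eta)\log(2N)+\log(1/\varepsilon)\big),
\]
then, with probability at least $1-\varepsilon$,
\[
\|\M[v]_+\|_{L^p}\le12\,\|\M[v]_+\|_{p,m}+17L\eta\|v\|_\B\qquad\text{for all }v\in\N.
\]
\end{lemma}

\begin{proof}
Put $Q[v]=\M[v]_+/L$, which is a $1$-Lipschitz and positively homogeneous function of $Jv$. Let $P$ and $P_m$ be the uniform and empirical measures, and let $\mathcal T=\{1,\frac12,\frac14,\dots\}\cap[\eta,1]$. For $t\in\mathcal T$, put $n_t=\lceil32p\,t^{-2}\log(1/\eta)\rceil$. Let $\mathcal V_t$ be the set of averages of $n_t$ elements of $\mathcal D$, with repetitions allowed, so that $|\mathcal V_t|\le(4N)^{n_t}$.

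For a fixed set $D$ we have $\mathbb E\,e^{-mP_m(D)}\le e^{-mP(D)/2}$. So $P(D)\le2P_m(D)+2y/m$, except with probability $e^{-y}$. Take $y_t=n_t\log(4N)+\log(2/(\varepsilon t))$. By a union bound, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:event}
P(Q[\tilde v]>2t)\le2P_m(Q[\tilde v]>2t)+2y_t/m\qquad\text{for all }t\in\mathcal T,\ \tilde v\in\mathcal V_t .
\end{equation}
Fix a sample with this property and $v\in\N$ with $\|v\|_\B=1$.

Write $v$ as the mean of a random element of $\mathcal D$, and let $\tilde v\in\mathcal V_t$ be the average of $n_t$ independent copies. For each $x$, the variable $|J\tilde v(x)-Jv(x)|$ has mean at most $2/\sqrt{n_t}\le t/2$. Changing one copy changes it by at most $4/n_t$. By McDiarmid's inequality, it exceeds $t$ with probability at most $e^{-n_tt^2/32}\le\eta^p$. We integrate this bound against $P$ and $P_m$, and average \eqref{eq:event} over $\tilde v$. This gives
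\begin{equation}\label{eq:level}
P(Q[v]>3t)\le\mathbb E_{\tilde v}P(Q[\tilde v]>2t)+\eta^p\le2P_m(Q[v]>t)+3\eta^p+2y_t/m .
\end{equation}
For $0\le a\le2$ we have
\[
a^p\le6^p\Big(\eta^p+\sum_{t\in\mathcal T}t^p1_{\{a>3t\}}\Big),\qquad\sum_{t\in\mathcal T}t^p1_{\{a>t\}}\le2a^p .
\]
Since $0\le Q[v]\le2$, summing \eqref{eq:level} with weights $t^p$ gives
\[
\|Q[v]\|_{L^p}^p\le6^p\Big(4\|Q[v]\|_{p,m}^p+7\eta^p+\frac2m\sum_{t\in\mathcal T}t^py_t\Big).
\]
Finally, $t^p\le t^2$ and $|\mathcal T|\le2\log_2(1/\eta)$. So the last term in the parentheses is at most $\eta^p$ if $C_p$ is large enough. Taking $p$th roots proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:PET}}

We treat both parts together. Put $C_1=\max\{1,34C_0L\}$ and $\mu=1/C_1$. Define $R$, a norm $\|\cdot\|_*$ and a functional $\mathcal E$ by
\begin{align*}
\text{(a)}\quad&R=\sqrt s,&\|\cdot\|_*&=\|\cdot\|_{L^p},&\mathcal E(\psi)&=\|\F[\psi]-f\|_{p,m};\\
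\text{(b)}\quad&R=s,&\|\cdot\|_*&=\|\cdot\|_{L^1},&\mathcal E(\psi)&=\|(\F[\psi]-f)_+\|_{p,m}-\mu\textstyle\int(\psi-u_\Lambda).
\end{align*}
Let $\lambda=1/(4C_1R)$ and $\eta=\lambda/2$. Up to an additive constant, the training objective is $\mathcal E(\psi)+\lambda\|\psi\|_\B$.

\paragraph{Step 1: A nonlinear null space property.} The hypothesis on $m$ implies that of Lemma~\ref{lem:sample}. Together with Theorem~\ref{thm:stab}, this gives, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:nsp}
2\|v_+\|_{L^p}\le C_1\big(\|\M[v]_+\|_{p,m}+\eta\|v\|_\B\big)\qquad\text{for all }v\in\N .
\end{equation}
This event involves neither $\F$ nor $u$, and the rest of the proof is deterministic.

Let $v=\hat\psi-u_\Lambda$ and $\varrho=2L\|u-u_\Lambda\|_\B$. Then $|\F[u_\Lambda]-f|\le\varrho$ everywhere. By \eqref{eq:ell},
\[
\M[v]_+\le(\F[\hat\psi]-f)_++\varrho,\qquad\M[-v]_+\le(f-\F[\hat\psi])_++\varrho .
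\]
In case (a), apply \eqref{eq:nsp} to $v$ and $-v$. In case (b), apply it to $v$ and use $\|v\|_{L^1}=2\int v_+-\int v$. Either way,
\begin{equation}\label{eq:one}
\|v\|_*/C_1\le\mathcal E(\hat\psi)+\varrho+\tfrac\lambda2\|v\|_\B .
\end{equation}

\paragraph{Step 2: Sparsity.} Let $\Theta$ attain the minimum defining $\sigma_s(u)$. Then $\|v_\Theta\|_\B\le R\|v\|_*$. In case (a), this follows from the Cauchy--Schwarz inequality, Parseval's identity and $p\geq2$. In case (b), it follows from $|c_\nu(v)|\le\|v\|_{L^1}$ and $\omega_\nu\le\omega_\nu^2$.

Put $D=\|\hat\psi\|_\B-\|u_\Lambda\|_\B$. The triangle inequality on $\Theta$ and on its complement gives $\|v\|_\B\le D+2\sigma_s(u)+2\|v_\Theta\|_\B$. Hence
\begin{equation}\label{eq:two}
\lambda\|v\|_\B\le\lambda D+2\lambda\sigma_s(u)+\|v\|_*/(2C_1).
\end{equation}

\paragraph{Step 3: Error bound.} Comparing $\hat\psi$ with $u_\Lambda$ gives $\mathcal E(\hat\psi)+\lambda D\le\mathcal E(u_\Lambda)+\zeta\le\varrho+\zeta$. Adding \eqref{eq:one} and \eqref{eq:two} and multiplying by $2C_1$, we obtain
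\[
\|v\|_*+\frac{\|v\|_\B}{4R}\le\frac{\sigma_s(u)}{R}+4C_1\varrho+2C_1\zeta .
\]
Since $\|u-u_\Lambda\|_*\le\|u-u_\Lambda\|_\B$, both error bounds follow. We used only that the objective at $\hat\psi$ exceeds its value at $u_\Lambda$ by at most $\zeta$. So the sublevel sets of the objective are bounded, and minimizers exist. \qed

\begin{remark}[Root mean squared loss]\label{rem:rmse}
Since $\M[v]_+\le2L\|v\|_\B$, interpolation and Young's inequality give
\[
\|\M[v]_+\|_{p,m}\le\eta^{1-p/2}\|\M[v]_+\|_{2,m}+2L\eta\|v\|_\B .
\]
With a larger $C_1$, the proof of (a) therefore applies to $\mathcal E(\psi)=\eta^{1-p/2}\|\F[\psi]-f\|_{2,m}$. So under \eqref{eq:m}, one may use the loss $\|\cdot\|_{2,m}$ in \eqref{eq:train}, with $\lambda\asymp s^{-p/4}$. The last two terms in \eqref{eq:err} are then multiplied by $s^{(p-2)/4}$.
\end{remark}

\begin{remark}[Index one]\label{rem:k1}
For $k=1$ we have $|\Delta v|\le\delta^{-1}(\M[v]_++\M[-v]_++|\nabla v|+|v|)$ pointwise. Theorem~\ref{thm:stab} with $p=2$ and the inequality $\|\nabla v\|_{L^2}^2\le\|v\|_{L^2}\|\Delta v\|_{L^2}$ give
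\[
\|v-\Delta v\|_{L^2}\le C(\delta)\big(\|\M[v]_+\|_{L^2}+\|\M[-v]_+\|_{L^2}\big).
\]
We may thus take $\|v\|_*=\|v-\Delta v\|_{L^2}$ in the proof of (a), and then $\|v_\Theta\|_\B\le|\Theta|^{1/2}\|v\|_*$. This gives \eqref{eq:err} with the $H^2$ norm in place of the $L^p$ norm, and with the ordinary constraint $|\Theta|\le s$ in $\sigma_s(u)$. In particular, the near-linear sample complexity of \cite{BDKW} holds for every positive $a\in C^1(\T^d)$.
\end{remark}

\section{Proof of the lower bounds}\label{sec:prooflower}

Both proofs construct one operator with many well-separated solutions, whose forcing terms vanish outside sets that hardly overlap.

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $\alpha\in(0,1)$ with $(2-\alpha)/k\le1/q$, and put $\kappa=(1-\alpha)/(k-1)$. All constants below depend only on $k$ and $\alpha$. We first work on $\T^k$. Let $B_r$ be the open ball of radius $r$ about $0$, and fix $\chi\in C_c^\infty(B_1)$ on $\R^k$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.

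\paragraph{Step 1: A Green function with a cusp.} We construct $0<R_0<R<1/8$ and $U\in C(\T^k)\cap C^\infty(\T^k\setminus\{0\})$ such that
\begin{enumerate}[(U1)]
\item $U=\mathrm{const}-|x|^\alpha$ on $O_1=B_{R_0}$;
\item $\nabla U\ne0$ and $\nabla^2U$ is invertible on the closure of $O_2=\{R_0/2<|x|<2R\}$;
\item $U-\Delta U=0$ on $O_3=\T^k\setminus\overline{B_R}$.
\end{enumerate}
The Green function of $1-\Delta$ on $\T^k$ is $\mathsf G(x)=\sum_{n\in\Z^k}g_0(|x+n|)$, where
\[
g_0(t)=\int_0^\infty(4\pi\tau)^{-k/2}e^{-\tau-t^2/(4\tau)}\,d\tau .
\]
The function $-g_0'(t)/t$ is positive and tends to infinity as $t\to0$. Also $g_0''=g_0-(k-1)g_0'/t\ge-g_0'/t$. Near $0$ we have $\mathsf G=g_0(|x|)+H$, with $H$ smooth and even.

Put $U_1=\mathsf G-\chi(\cdot/R)(H-H(0))$. On $\overline{B_{2R}}$, the function $U_1-g_0(|x|)$ has Hessian $O(1)$ and gradient $O(|x|)$, uniformly in $R$. The Hessian of $g_0(|x|)$ has eigenvalues $g_0''$ and $g_0'/|x|$. So for small $R$, we have $\nabla U_1\ne0$ and $\nabla^2U_1$ invertible on $0<|x|\le2R$.

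On $B_{R/2}$ we have $U_1=g_0(|x|)+H(0)$. Choose $R_0<R/4$ with $\alpha R_0^{\alpha-1}>-g_0'(R/4)$. This inequality allows us to choose a smooth $g$ on $(0,R/2)$ with $g'<0<g''$, such that $g'(t)=-\alpha t^{\alpha-1}$ for $t\le R_0$ and $g=g_0+H(0)$ for $t\ge R/4$. Set $U=g(|x|)$ on $B_{R/2}$ and $U=U_1$ elsewhere.

\paragraph{Step 2: Nearby jets are compatible.} We claim that there are $h,C>0$ with the following property. If $x,x'\ne0$ are at distance less than $2h$, then $\xi=JU(x)-JU(x')$ satisfies
\begin{equation}\label{eq:compat}
|\xi_0-A':\xi_2|\le C|\xi_1|\qquad\text{for some }\kappa I\preceq A'\preceq I .
\end{equation}
The open sets $O_1,O_2,O_3$ cover $\T^k$, so for small $h$ both points lie in one of them. In $O_3$, take $A'=I$. In $O_2$, take $A'=I$ again: $U-\Delta U$ is Lipschitz there, and (U2) gives $|\xi_1|\ge c|x-x'|$ for small $h$.

In $O_1$, with $e=x/|x|$,
\[
\nabla^2U(x)=\alpha|x|^{\alpha-2}\big((2-\alpha)e\otimes e-I\big).
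\]
The maximum of $A':\nabla^2U(x)$ over $\kappa I\preceq A'\preceq I$ is attained at $A_x=\kappa I+(1-\kappa)e\otimes e$. It is zero by the choice of $\kappa$. Hence $A_x:\xi_2\ge0\ge A_{x'}:\xi_2$, and some convex combination $A'$ of these two matrices satisfies $A':\xi_2=0$. Moreover, $U=\mathrm{const}-(|\nabla U|/\alpha)^{-\alpha/(1-\alpha)}$ with $|\nabla U|\ge\alpha R_0^{\alpha-1}$. So $U$ is a Lipschitz function of $\nabla U$ there, and $|\xi_0|\le C|\xi_1|$. This proves \eqref{eq:compat}.

\paragraph{Step 3: The operator.} We now regard functions on $\T^k$ as functions of the first $k$ coordinates $\bar x$ of $x\in\T^d$. By \eqref{eq:compat}, there is $b'\in\R^k$ with $|b'|\le C$ and $-A':\xi_2+b'\cdot\xi_1+\xi_0=0$. Take $\gamma$ as in \eqref{eq:rescale}, and put
\[
A=(A'/\gamma)\oplus I_{d-k},\qquad b=(b'/\gamma,0),\qquad c=1/\gamma .
\]
By \eqref{eq:rescale}, these coefficients are allowed in Definition~\ref{def:class} for some $\delta=\delta(k,\alpha)$. Thus $\M(\xi)\le0$ for all the jets $\xi$ of Step~2. Define
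\[
\F(x,\xi)=\sup_{y\in B_h\setminus\{\bar x\}}\M\big(\xi-JU(\bar x-y)\big).
\]
For $y'\in B_h\setminus\{\bar x\}$ and $\xi=JU(\bar x-y')$, the term $y=y'$ vanishes and all others are nonpositive. Hence
\begin{equation}\label{eq:allsol}
\F[U(\cdot-y')](x)=0\qquad\text{for all }y'\in B_h\text{ and }\bar x\ne y'.
\end{equation}
As $\M$ is Lipschitz, $\F$ is finite everywhere. It is Borel, since the supremum may be restricted to rational $y$. It satisfies \eqref{eq:ell}, since $\M$ is superadditive.

\paragraph{Step 4: Smoothing the cusp.} For $r=2^{-j}R_0$ with $j\geq0$, put $U_r=U+\chi(\cdot/r)|\cdot|^\alpha$. This function is smooth, its jet equals that of $U$ outside $B_r$, and $\|U_r-U\|_{L^\infty}\le r^\alpha$. Moreover, $U_{r/2}-U_r=r^\alpha\phi(\cdot/r)$ for a fixed $\phi\in C_c^\infty(\R^k)$. The Fourier coefficients of this difference are $r^{\alpha+k}\widehat\phi(r\nu)$, with $\widehat\phi$ rapidly decreasing. Summing over $\nu$ and over dyadic scales gives
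\begin{equation}\label{eq:barron}
\|U_r\|_\B\le Cr^{\alpha-2},\qquad\sum_\nu|\nu|\,\omega_\nu|c_\nu(U_r)|\le Cr^{\alpha-3}.
\end{equation}

\paragraph{Step 5: Hiding the cusp.} Distinct translates of $U$ are distinct functions, since their singular points differ. By continuity of translation, there are disjoint balls $D_0,D_1\subset B_h$ and $c_1>0$ such that
\[
\|U(\cdot-y)-U(\cdot-y')\|_{L^1}\ge4c_1\qquad\text{for all }y\in D_0,\ y'\in D_1 .
\]
Choose a dyadic $r\asymp m^{-1/k}$ so small that $r^\alpha\le c_1$ and each $D_i$ contains $4m$ disjoint balls of radius $r$. For each of the $8m$ centers $y$, let $u_y=U_r(\cdot-y)$. By \eqref{eq:barron},
\[
\|u_y\|_\B\le Cm^{1/q},\qquad\|u_y-(u_y)_\Lambda\|_\B\le Cm^{3/k-3}\le C/m .
\]
By \eqref{eq:allsol}, $\F[u_y](x)=0$ unless $\bar x\in y+B_r$.

Fix the randomness of a method and answer all its queries with $0$. Its points meet at most $m$ of the $8m$ balls. For each remaining center, the method makes the same queries on the data $\F[u_y]$ and returns the same output. Functions $u_y$ from different sets $D_i$ are at $L^1$ distance at least $2c_1$. So this output is at distance at least $c_1$ from all the $u_y$ belonging to one of the two sets. The method therefore has error at least $c_1$ on at least $3m$ of the $8m$ instances. Averaging over its randomness proves the first assertion.

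\paragraph{Step 6: Linear operators.} Inequality \eqref{eq:compat} also holds for $\xi=JU(x)$ with $x\ne0$. Take $A'=A_x$ in $O_1$ and $A'=I$ elsewhere, and use that $|\nabla U|$ is bounded below on $O_1\cup O_2$. As in Step~3, this defines a linear $(k,\delta)$-elliptic operator that annihilates $U$ wherever $\bar x\ne0$; on $\{\bar x=0\}$ we let it be $1-\Delta$. For $r$ a small multiple of $m^{-1/k}$, all $m$ uniform points miss $\{\bar x\in B_r\}$ with probability at least $3/4$. The solutions $U_r$ and $-U_r$ then give the same data, while $\|U_r\|_{L^1}\ge\|U\|_{L^1}/2$. For one of the two signs, the error is at least $\|U\|_{L^1}/2$ with probability at least $3/8$. \qed

\subsection{Proof of Theorem~\ref{thm:curse}}

We may assume that $\theta^2d$ exceeds a large universal constant, since otherwise the claim is trivial for large $C$. Put $\tau=\theta/10$ and $n=\lceil4/\tau^2\rceil$.

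\paragraph{Step 1: A random set of controls.} Let $Z$ consist of $\lfloor\exp(c\,\theta^2d)\rfloor$ independent uniform points of $\T^d$. For a small universal $c$, the following two properties hold together with positive probability.
\begin{enumerate}[(Z1)]
\item For every $n$-element set $Z'\subseteq Z$, we have $\sum_{j=1}^d|\sum_{z\in Z'}e^{2\pi\mathrm{i}z_j}|<\tau nd$.
\item The unit vectors $d^{-1/2}(e^{2\pi\mathrm{i}(z_j+z'_j)})_{j=1}^d$, indexed by unordered pairs from $Z$ with $z=z'$ allowed, have pairwise inner products of modulus at most $1/32$.
\end{enumerate}
Indeed, the sum in (Z1) has mean at most $d\sqrt n\le\tau nd/2$. By McDiarmid's inequality, (Z1) fails with probability at most $|Z|^ne^{-\tau^2nd/8}$. Each inner product in (Z2) is an average of $d$ independent uniform points of the unit circle. By Hoeffding's inequality, (Z2) fails with probability at most $4|Z|^4e^{-c'd}$.

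Fix such a set $Z$. Applying (Z2) to the pairs $\{z,z\}$ and $\{z,z'\}$ gives
\begin{equation}\label{eq:sep}
\Big|\sum_j\cos(2\pi(z_j-z_j'))\Big|\le d/32\qquad\text{for }z\ne z'.
\end{equation}

\paragraph{Step 2: Exceptional sets.} Let $h_z(x)=(\cos(2\pi(x_j-z_j)))_{j=1}^d$ and $u_z=\one\cdot h_z$. Let $K_z$ be the compact set of $x$ such that
\[
|\one\cdot h_z(x)|\ge\tau d\qquad\text{or}\qquad\Big|\sum_j\cos(2\pi(2x_j-z_j-z_j'))\Big|\ge d/4\ \text{ for some }z'\in Z .
\]
Fix $x$. By (Z1), the first condition holds for fewer than $n$ elements $z$ with each sign of $\one\cdot h_z(x)$. Suppose that the second holds for $n'$ pairs. A signed sum of the corresponding vectors in (Z2) then has norm at least $n'/4$. So $(n'/4)^2\le n'+n'^2/32$, that is, $n'\le32$. Hence $x$ belongs to at most $2n+64$ of the sets $K_z$.

By compactness, the same bound holds for small open neighborhoods $K_z'\supset K_z$. Choose smooth functions $P_z\ge0$ that vanish outside $K_z'$ and are at least $200d$ on $K_z$.

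\paragraph{Step 3: The operator.} Put $A_z=I+\theta\operatorname{diag}(h_z)$, $\mathscr L_z\psi=\psi-A_z:\nabla^2\psi$, and
\[
\F[\psi]=\max_{z\in Z}\{\mathscr L_z(\psi-u_z)-P_z\}.
\]
We claim that $\F[u_{z'}](x)=0$ for $x\notin K_{z'}'$. The term $z=z'$ vanishes. For $z\ne z'$,
\begin{equation}\label{eq:gap}
\mathscr L_z(u_{z'}-u_z)=(1+4\pi^2)\,\one\cdot(h_{z'}-h_z)+4\pi^2\theta\,h_z\cdot(h_{z'}-h_z).
\end{equation}
This is at most $200d$, so the terms with $x\in K_z$ are nonpositive. If $x\notin K_z$, then the product formula for cosines and \eqref{eq:sep} give $2h_z\cdot h_{z'}\le d/32+d/4$ and $2|h_z|^2\ge d-d/4$. So \eqref{eq:gap} is at most
\[
(1+4\pi^2)\frac{\theta d}{5}-4\pi^2\,\frac{15\,\theta d}{64}<0 .
\]
This proves the claim.

\paragraph{Step 4: Counting.} By \eqref{eq:sep}, $\|u_z-u_{z'}\|_{L^2}^2\ge31d/32$ for $z\neq z'$, whereas $\|u_z\|_{L^2}^2=d/2$. So no output has relative error at most $1/2$ for two different $z$. Fix the randomness of a method and answer all its queries with $0$. These answers are correct for all but at most $m(2n+64)$ of the instances $u_z$. The method thus succeeds on at most $1+m(2n+64)$ of the $|Z|$ instances. Averaging over its randomness completes the proof. \qed

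\section{Conclusions and open problems}\label{sec:concl}

We have determined the exponent in the sample complexity of collocation for periodic, uniformly elliptic equations of every index $k\ge2$. Weighted $s$-term accuracy requires $s^{k/2+o(1)}$ points, up to a factor $\log N$, and uniform random points achieve this. The guarantee of \cite{BDKW} therefore extends, with polynomial sample complexity, to HJB and Isaacs equations for which no $H^2$ estimate holds. It cannot extend to all equations with a fixed ellipticity ratio greater than one.

Several limitations remain. We assume that the solution lies in $\B$, and we do not derive its compressibility from the data. As in \cite{BDKW}, only the last layer of the network is trained. For Isaacs equations neither training program is convex in general, and we do not give an efficient optimizer. The constant $C_0$ is independent of $d$, but it grows rapidly with $k$, $1/\delta$ and, in the presence of drift, $1/(p-k)$.

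The exponent $k/2$ is sharp over all $\delta>0$. For a fixed $\delta$ it may be slightly smaller, and the endpoint $p=k$ with drift is open. The operator that defeats adaptive methods in Theorem~\ref{thm:lower} is not shown to be convex, so adaptivity might improve the exponent for linear or HJB equations. It would also be interesting to obtain unweighted sparsity bounds for $k\ge3$, and to find the corresponding exponents for parabolic equations and bounded domains.

\end{document}
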